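# Optimal Dimensionality Dependence for Stochastic Zeroth-Order Optimisation over Cross-Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimisation over a $d$-dimensional cross-polytope of radius $D$, where each sampled loss is $1$-Lipschitz in the Euclidean norm and can be evaluated at $k$ points. For accuracy $\epsilon$ and $n=(D/\epsilon)^2$, the best known sample complexity is $\mathcal O(n\log d)$, and the known lower bound is $\Omega(n)$. We show that, for $d\gg n$, the dimensionality enters through $n\log(d/n)/\log\log(d/n)$ if $k=2$, and through $n\log\log(d/n)$ for every fixed $k\ge3$. Our upper and lower bounds match up to constants and an additive term independent of $d$. A third evaluation therefore improves the dimensionality dependence exponentially, without any smoothness or gradient sparsity. We also show that, after a number of rounds polynomial in $d$, two evaluations attain the dimension-free first-order rate.

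## 1. Introduction

Gradient-free optimisation with multi-point feedback (Agarwal et al., 2010) pays a factor $d$ over first-order methods on the Euclidean ball, and a fixed number of additional evaluations changes this only by a constant (Duchi et al., 2015). Cross-polytopes, which relax sparsity constraints, are the natural decision sets on which to hope for a smaller price.

For losses that are $L_1$-Lipschitz w.r.t. $\|\cdot\|_1$, the regret bounds of Shamir (2017) and Akhavan et al. (2022) were improved to $\mathcal O(L_1D\sqrt{dT})$ by Shao (2024), and Janz et al. (2025) proved a matching lower bound. The factor $\sqrt dL_1$, however, is just the largest possible Euclidean Lipschitz constant $L_2$. In terms of $L_2$, the best known regret is $\mathcal O(L_2D\sqrt{T\log d})$ (Akhavan et al., 2022), and the known lower bounds do not grow with $d$. It has thus remained open what the dimensionality itself costs.

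This work answers the question for stochastic optimisation. Normalise $L_2=1$ and let the decision set be $B_1(0,D)\cap B_2(0,R)$ with $R\le D$. The case $R=D$ is the cross-polytope, and $D=\sqrt sR$ is the usual relaxation of $s$-sparse vectors. Define $n=(D/\epsilon)^2$ and

$$\Lambda_2(x)=\frac{\log(16+x)}{\log\log(16+x)},\qquad \Lambda_k(x)=\log\log(16+x)\quad(k\ge3).$$

For $\epsilon\le R/6$ and $d\ge n$, we prove that the optimal number $N_k$ of samples satisfies

$$c_k\,n\,\Lambda_k(d/n)\;\le\;N_k\;\le\;C\,n\,\big(\Lambda_k(d/n)+\log(R/\epsilon)\big).\tag{1}$$

In particular, take $s$-sparse solutions, fixed relative accuracy $\epsilon/R$ and $d\gg s$. The complexity is $\Theta(s\log\log(d/s))$ with three evaluations and $\Theta(s\log(d/s)/\log\log(d/s))$ with two. The usual bound for mirror descent (MD) is suboptimal in both cases.

Our algorithm is inspired by the adaptive sparse recovery method of Indyk et al. (2011), which locates a dominant coordinate from ratios of measurements in $\mathcal O(\log\log d)$ stages. Qiu & Tong (2024) brought this method to zeroth-order optimisation. They treat a deterministic smooth function and, like Wang et al. (2018), assume sparse or approximately sparse gradients. Here the gradients are arbitrary, and each sample is lost after two or three evaluations. We therefore search averages of past gradients over dyadic windows, and all these searches together cost as much as a single one. For adaptive sparse recovery, Price & Woodruff (2013) proved a lower bound of $\Omega(\log\log d)$, and Kamath & Price (2019) proved bounds for several coordinates under limited adaptivity. Our lower bound obtains the product of $n$ and $\log\log(d/n)$ under unlimited adaptivity by using the randomness of the losses.

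In the opposite regime of high accuracy, we remove the dimensionality from the leading term and prove $N_2\le Cn+\mathrm{poly}(d)$. For i.i.d. losses and long horizons, this replaces $\sqrt dL_1$ in the rate of Shao (2024) by $L_2$. The algorithm fits a weighted version of Shao's symmetric Tsallis entropy to the gradient noise. Table 1 collects the results.

*Table 1. Sample Complexity over Cross-Polytopes for Euclidean-Lipschitz Losses*

| | Evaluations | Bound |
|---|---|---|
| (Akhavan et al., 2022) | $2$ | $\mathcal O(n\log d)$ |
| (Duchi et al., 2015; Janz et al., 2025) | $2$ | $\Omega(n)$ |
| Theorem 1 | $k\ge2$ | $\mathcal O(n\Lambda_k(d/n)+n\log(R/\epsilon))$ |
| Theorem 2 ($d\ge n$) | fixed $k\ge2$ | $\Omega(n\Lambda_k(d/n))$ |
| Theorem 3 | $2$ | $\mathcal O(n)+\mathrm{poly}(d)$ |

Section 2 fixes the model. Sections 3 and 4 prove the two sides of (1), Section 5 treats high accuracy, and Section 6 concludes. The lemmas are proved in Appendix A.

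## 2. Preliminary

We write $B_p(0,r)$ for the closed $\ell_p$-ball, $\|\cdot\|$ for the Euclidean norm and $\mathcal B_\phi$ for the Bregman divergence of $\phi$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ depend only on $k$. Each $\Lambda_k$ is increasing, and $\Lambda_k(xy)\le\Lambda_k(x)+\log y$ for $y\ge1$.

Let $\mathcal K\subseteq B_1(0,D)\cap B_2(0,R)$ be closed and convex, with $R\le D$. We minimise $F(x)=\mathbb E_\xi f(x;\xi)$ over $\mathcal K$.

**Assumption 1.** *Every $f(\cdot;\xi):\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz w.r.t. $\|\cdot\|$, and $F$ is finite.*

In each round, the algorithm chooses $k$ points of $B_2(0,2D)$ simultaneously. It then observes the values of $f(\cdot;\xi)$ at these points for a fresh sample $\xi$.

**Definition 1.** *$N_k(\mathcal K,\epsilon)$ is the least number of rounds in which some randomised algorithm returns, on every instance and with probability at least $3/4$, a point $\hat x\in\mathcal K$ with $F(\hat x)\le\min_{\mathcal K}F+\epsilon$.*

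Let $g(x;\xi)$ be a measurable choice of subgradient and $\nabla F(x)=\mathbb Eg(x;\xi)$. In each round, an *$m$-measurement algorithm* chooses $x\in B_1(0,D)$ and $z_1,\dots,z_m\in\mathbb R^d$, and observes the numbers $\langle z_h,g(x;\xi)\rangle$. The next lemma, based on the double smoothing of Duchi et al. (2015), allows us to design algorithms in this model.

**Lemma 1.** *Let $\epsilon\le D/2$. Suppose that, on every instance, a $(k-1)$-measurement algorithm uses at most $N$ rounds in expectation and returns $\bar x$ with $\mathbb E[(F(\bar x)-\min_{\mathcal K}F)\mathbf 1_{\mathcal E}]\le\epsilon$ for some event $\mathcal E$ of probability at least $0.99$. Then $N_k(\mathcal K,50\epsilon)\le\lceil10N\rceil$.*

## 3. Optimisation in High Dimension

It suffices to treat $k\in\{2,3\}$. By rescaling, we assume $D=1$.

**Exploration.** Suppose that we can measure i.i.d. copies of a vector $g$ with $\|g\|\le1$ and mean $\mu$. Given $\theta\in(0,1]$ and $\delta\in(0,\frac12]$, we wish to find the coordinates with $|\mu_i|\ge\theta$. For a large constant $C_0$, set

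$$b_1=\lceil C_0\log_2(1/\delta)\rceil,\quad q_j=\lfloor b_j/8\rfloor,\quad b_{j+1}=b_j+q_j,\quad H=\lceil\theta^{-2}\rceil2^{b_1},$$

and let $j^*$ be the first index with $2^{b_{j^*}}\ge2^{b_1}d\theta^2$. Each coordinate $i$ receives independent uniform labels $c_j(i)\in\{1,\dots,2^{q_j}\}$.

Stage $j$ decodes the label of the dominant coordinate of a candidate set $S$. Write $q=q_j$, $c(i)=c_j(i)$ and $\omega=\theta\delta/1000$. Every sample uses fresh random signs $\sigma_i$.

*Two measurements ($k=3$).* Measure $y=\sum_{i\in S}\sigma_ig_i$ and $y'=\sum_{i\in S}\sigma_ic(i)g_i$ until $|y|\ge\theta/8$. Return the integer nearest to $y'/y$. Set $J_j=1$.

*One measurement ($k=2$).* No ratio is available, so we encode the label in orders of magnitude. Set $J_j=J=\lceil50q/\log q\rceil$. A *trial of length $l$* has three steps.

1. Draw independent uniform $\chi_t(c)\in\{1,\dots,q\}$ for all $t\le J$ and all labels $c$.
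2. For each $t$, measure $\sum_{i\in S}\sigma_i2^{\chi_t(c(i))}g_i$ on $l$ samples, and let $Y_t$ be the largest modulus.
3. Accept $c$ if at least $J/16$ of the numbers $2^{-\chi_t(c)}Y_t$ lie in one interval $[a,8a]$ with $a\ge\omega$.

For $u=0,1,2,\dots$, run trials of lengths $1,2,4,\dots,2^u$, and return the first accepted label.

Algorithm 1 combines the decoder with the hashing scheme of Charikar et al. (2002). We put $\Psi=\sum_{j<j^*}J_j$.

**Algorithm 1** Coordinate Search: $\mathrm{Find}(\theta,\delta)$

1. Hash the coordinates independently and uniformly into $H$ buckets. Fix random signs $\bar\sigma_i$, and let $Z_h$ be the sum of $\bar\sigma_ig_i$ over bucket $h$.
2. Measure $\langle\varsigma,Z\rangle$ on $C\theta^{-2}b_1$ samples, with fresh signs $\varsigma\in\{\pm1\}^H$. Estimate each $\mathbb E_gZ_h$ by a median of means of $\varsigma_h\langle\varsigma,Z\rangle$.
3. Select the buckets whose estimate has modulus at least $3\theta/4$. If there are more than $8\theta^{-2}$, return $\emptyset$.
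4. For each selected bucket $S$ and $j=1,\dots,j^*-1$, decode a label $c$ and replace $S$ by $\{i\in S:c_j(i)=c\}$. Abandon the bucket if it needs more than $\Psi/\delta$ samples in total.
5. Return the coordinates that end up alone in their set $S$.

**Lemma 2.** *Algorithm 1 returns a set $A$ with $|A|\le8\theta^{-2}$ and*

$$\mathbb E\sum_{i\notin A,\ |\mu_i|\ge\theta}\mu_i^2\le C\delta.$$

*It uses at most $C\theta^{-2}(\Lambda_k(d\theta^2)+\log(1/\delta))$ samples in expectation.*

**Exploitation.** We run entropic MD on $M$ slots, which are assigned to coordinates as these are found. Let $\pi$ give mass $\frac12$ to $0\in\mathbb R^M$ and mass $\frac1{4M}$ to each $\pm e_j$. Set $\Gamma=\log(2+4MR^2)$ and $\eta=\sqrt{\Gamma/T}$. Let $v_t$ be the mean of the distribution proportional to $\pi(a)\exp(-\eta\sum_{t'<t}\langle\hat\ell_{t'},a\rangle)$.

**Lemma 3.** *Suppose that, given the past, $\hat\ell_t$ has mean $\ell_t$ and $\mathbb E\|\hat\ell_t\|_\infty^2\le1$. Then*

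$$\mathbb E\max_{\|v\|_1\le1,\ \|v\|\le R}\ \sum_{t=1}^T\langle\ell_t,v_t-v\rangle\le5\sqrt{\Gamma T}.$$

Take $M=\lceil32\epsilon^{-2}\rceil$, $\delta=(\epsilon/R)^4$ and $l^*=\lceil2\log_2(R/\epsilon)\rceil$. Let $T$ be the least power of two with $T\ge\Gamma\epsilon^{-2}$, so that $T\ge2^{l^*}$. For $1\le l\le l^*$, split $\{1,\dots,T\}$ into $2^l$ consecutive *windows of level $l$* of equal length, and set $\theta_l=\epsilon2^{2l/3}$. Since $\sum_{l\ge1}2^{-l/3}\le4$, we have

$$\sum_l2^{-l}\theta_l\le4\epsilon,\qquad\sum_l2^l\theta_l^{-2}\le4\epsilon^{-2}.\tag{2}$$

**Algorithm 2** Mirror Descent with Retrospective Search

For $t=1,\dots,T$:

1. Form $x_t$ by copying each assigned slot of $v_t$ to its coordinate. All other coordinates are zero.
2. Measure $y=\langle\sigma,g(x_t;\xi)\rangle$ for a random sign vector $\sigma$. Set $\hat\ell_{t,j}=\sigma_iy$ if slot $j$ holds coordinate $i$, and $\hat\ell_{t,j}=0$ if it is free.
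3. For each window $W$ ending at $t$ whose level satisfies $\theta_l\le1$, run $\mathrm{Find}(\theta_l,\delta)$ on $g(x_{t'};\xi)$, drawing $t'$ uniformly from $W$ for every sample. Assign free slots to the new coordinates.

Output $\bar x=\frac1T\sum_tx_t$.

**Theorem 1.** *For all $k\ge2$, all $d$ and all $\epsilon\le R/2$,*

$$N_k(\mathcal K,\epsilon)\le Cn\big(\Lambda_k(d/n)+\log(R/\epsilon)\big).$$

*Proof.* By Lemma 2 and (2), the slots never run out. Moreover, $\Lambda_k(d\theta_l^2)\le\Lambda_k(d\epsilon^2)+l^*$, and $\Gamma$, $l^*$ and $\log(1/\delta)$ are all $\mathcal O(\log(R/\epsilon))$. The expected number of rounds thus has the claimed order.

Let $u$ minimise $F$ over $\mathcal K$. Write $\mu_t=\nabla F(x_t)$, and let $t_i$ be the number of steps that begin with coordinate $i$ unassigned. Let $v$ be the copy of $u$ in the finally assigned slots. Convexity gives

$$T(F(\bar x)-F(u))\le\sum_t\langle\mu_t,x_t-u\rangle=\sum_t\langle\ell_t,v_t-v\rangle-\sum_iu_i\sum_{t\le t_i}\mu_{t,i}.$$

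By Lemma 3, the first sum on the right has expectation at most $5\epsilon T$.

For a window $W$ of level $l$, let $\mu_W$ be the average of $\mu_t$ over $W$. Let $\rho_W$ be its restriction to the coordinates that have modulus at least $\theta_l$ and were not returned by the search on $W$. Then $\mathbb E\|\rho_W\|\le C\sqrt\delta$ by Lemma 2, and $\rho_W=0$ if $\theta_l>1$.

The interval $\{1,\dots,t_i\}$ ends with a window $W(i)$ of level $l^*$. Its remaining part is a disjoint union of windows, at most one per level, whose searches did not return $i$. Each of these satisfies $|\mu_{W,i}|\le\theta_l+|\rho_{W,i}|$. For the final windows, we have $\sum_i\mu_{W(i),i}^2\le2^{l^*}$. Using $\|u\|_1\le1$ and $\|u\|\le R$, we obtain

$$\Big|\sum_iu_i\sum_{t\le t_i}\mu_{t,i}\Big|\le T\sum_l2^{-l}\theta_l+R\sum_W|W|\,\|\rho_W\|+RT2^{-l^*/2}.$$

The expectation of the right-hand side is at most $T(4\epsilon+Cl^*R\sqrt\delta+\epsilon)\le C\epsilon T$. Running the algorithm with $\epsilon$ divided by a constant and applying Lemma 1 completes the proof. □

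## 4. Lower Bounds

We next show that the term $n\Lambda_k(d/n)$ cannot be improved.

**Theorem 2.** *Let $\mathcal K=B_1(0,D)\cap B_2(0,R)$, $\epsilon\le R/6$ and $d\ge n$. Then $N_k(\mathcal K,\epsilon)\ge c_kn\Lambda_k(d/n)$ for every $k\ge2$.*

**Hard instances.** Let $Q_0$ be a large integer depending on $k$. If $d<Q_0$, the theorem follows from $N_k\ge1$. Otherwise, put $s=\lfloor\min\{n/36,d/Q_0\}\rfloor$ and $Q=\lfloor d/s\rfloor$. Then $s\ge c_kn$ and $Q\ge\max\{Q_0,16+d/n\}$.

Split the first $sQ$ coordinates into $s$ blocks of size $Q$. Choose an independent uniform *hidden index* $I_b$ in each block, and put $u=s^{-1/2}\sum_be_{I_b}$. Let $\zeta\in\mathbb R^{sQ}$ be a centred Gaussian vector with covariance

$$\frac1s\sum_be_{I_b}e_{I_b}^\top+\frac1{sQ}\mathrm{Id},$$

conditioned on $\|\zeta\|\le2$. This event is symmetric and has probability at least $\frac12$. With $g=u+\zeta$ and an independent centred offset $o$, define

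$$f(x)=\tfrac14\big(\tfrac14\|x\|-\langle g,x\rangle\big)+o.$$

Assumption 1 holds. Since $6\epsilon u\in\mathcal K$ and $F(6\epsilon u)<-\epsilon$, every $\epsilon$-optimal $\hat x$ has $\langle u,\hat x\rangle>\|\hat x\|/4$. Consider the list

$$\mathcal L=\{i:\hat x_i>\|\hat x\|/(8\sqrt s)\},\qquad|\mathcal L|\le64s.$$

If it contains $s'$ hidden indices, the Cauchy-Schwarz inequality gives $\frac14<\frac18+\sqrt{s'/s}$. Hence success requires $s'\ge s/64$.

For $k\ge3$, take $o=0$. The answers in a round are then determined by $m=k$ linear measurements of $g$. For $k=2$, take $o$ uniform on a very long interval. As the queries are bounded, one value can be replaced by an independent offset, keeping the difference of the two values, with arbitrarily small error in total variation. This leaves $m=1$ measurement. After fixing the algorithm's randomness, we may assume that it is deterministic and succeeds with probability at least $\frac23$ over the random instance. We add idle rounds, if necessary, so that the number of rounds satisfies $T\ge s$.

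We may also assume that the measurement matrix $Z_t\in\mathbb R^{m\times sQ}$ of round $t$ has orthonormal rows. Put $a_{t,i}=\sqrt QZ_te_i$, so that $\sum_i\|a_{t,i}\|^2=mQ$. Given $I$ and the past, the observation $y_t=\sqrt{sQ}Z_tg$ has mean $\sum_ba_{t,I_b}$. Its density is at most twice the Gaussian density with this mean and covariance

$$\Sigma_t=\mathrm{Id}+\sum_ba_{t,I_b}a_{t,I_b}^\top.$$

Call block $b$ *$K$-exposed* in round $t$ if $\sum_{t'\le t}\|a_{t',I_b}\|^2>e^K$. Define $\Sigma_t^K$ like $\Sigma_t$, but summing only over the $K$-exposed blocks, and set $\kappa_t^K=\log\det\Sigma_t-\log\det\Sigma_t^K$.

**Lemma 4.** *For sufficiently large $Q_0$, the following statements hold.*

*a) If $m=1$, then $s\log Q\le CT\log\log Q$.*

*b) If $T\le s\log\log Q$ and $\sqrt{\log Q}\le K\le\log Q$, then $\mathbb E\sum_t\kappa_t^K\ge c_ksK$.*

Part b) says that the algorithm must work at every scale $K$. It remains to show that one round serves only a bounded number of scales.

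*Proof of Theorem 2.* For $k=2$, part a) gives $T\ge cs\log Q/\log\log Q$. Let $k\ge3$ and suppose $T\le s\log\log Q$. Let $K$ range over the powers of two in $[\sqrt{\log Q},\log Q]$. There are at least $\frac12\log\log Q$ of them, and $\sum_KK^{-1}\le1$. Put $U_t^K=\operatorname{tr}(\Sigma_t-\Sigma_t^K)$. The definition of exposure implies $\sum_tU_t^K\le se^K$.

Fix $t$ and $h\le m$, and let $\lambda$ and $\lambda^K$ be the $h$-th largest eigenvalues of $\Sigma_t$ and $\Sigma_t^K$. Weyl's inequalities give $1\le\lambda^K\le\lambda\le\lambda^K+U_t^K$. We bound $\sum_KK^{-1}\log(\lambda/\lambda^K)$ in three cases.

- The scales with $2K\ge\log\lambda$ contribute at most $4$, by summing a geometric series.
- If $U_t^K\le\lambda/2$, then $\log(\lambda/\lambda^K)\le1$.
- Otherwise, $e^{2K}<\lambda<2U_t^K$, and so $\log\lambda\le2\log(2U_t^Ke^{-K})\le4U_t^Ke^{-K}$.

Summing over $h$ and $t$, we obtain

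$$\sum_K\frac1K\sum_t\kappa_t^K\le m\Big(4T+\sum_K\frac{T+4s}K\Big)\le9mT.$$

Together with part b), this yields $T\ge c_ks\log\log Q$. For large $Q_0$, both lower bounds on $T$ exceed $s$, so no idle rounds were added. The choice of $s$ and $Q$ gives the claim. □

## 5. Optimisation at High Accuracy

Again let $D=1$. A Tsallis-type regulariser (Audibert & Bubeck, 2010; Shao, 2024) can remove the factor $\log d$ when the variances of the gradient coordinates are known. For non-smooth losses, however, these variances may change abruptly with $x$.

Convexity resolves this difficulty. Along directions in which the near-optimal set is wide, the sampled losses are nearly affine, because their Bregman divergences are non-negative and have small mean. Carmon et al. (2024) use this non-negativity for a related purpose in empirical risk minimisation. Along the other directions, the minimiser is already located. Let $x^*$ minimise $F$ over $B_1(0,1)$.

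**Lemma 5.** *In at most $(2d)^C$ rounds, a $1$-measurement algorithm computes points $a_0,\bar a\in B_1(0,1)$, an orthogonal projection $P$ and weights $w_i\ge1/d$. With probability at least $0.99$, they have the following properties, where $P^\perp=\mathrm{Id}-P$.*

*a) $\|P^\perp(x^*-a_0)\|^2\le9/d$.*

*b) $\mathbb E_\xi(Pg(\bar a;\xi))_i^2\le w_i$ for all $i$, and $\sum_iw_i\le3$.*

*c) $\mathbb E_\xi\|Pg(x;\xi)-Pg(\bar a;\xi)\|^2\le Cd^6\big(6d^{-7}+\langle\nabla F(x),x-\bar a\rangle\big)$ for all $x\in B_1(0,1)$.*

We use the update-generating function

$$\phi(x)=\sum_i\psi_{w_i}(x_i)+\frac d2\|P^\perp(x-a_0)\|^2,\qquad\psi_w(x)=2\big(\sqrt{w+|x|}-\sqrt w\big)^2.$$

Here $\psi_w$ is $\sqrt w$ times the symmetric entropy of Shao (2024) with parameter $w$. It satisfies $0\le\psi_w(x)\le2|x|$ and $\psi_w''(x)=\sqrt w(w+|x|)^{-3/2}$.

**Algorithm 3** Mirror Descent with Fitted Tsallis Entropy

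Compute $a_0,P,w$ by Lemma 5. Set $\eta=T^{-1/2}$ and $x_1=\arg\min_{B_1(0,1)}\phi$. For $t=1,\dots,T$, write $g_t=g(x_t;\xi_t)$ and $\lambda_{t,i}=w_i+|x_{t,i}|$, and proceed as follows.

1. With probability $\lambda_{t,i}/8$ for each $i$, set $\hat g_t=8\langle Pe_i,g_t\rangle e_i/\lambda_{t,i}$. With probability $\frac12$, set $\hat g_t=2\langle z,g_t\rangle z$, where $z=P^\perp\sigma$ for a random sign vector $\sigma$. With the remaining probability, set $\hat g_t=0$.
2. Set $x_{t+1}=\arg\min_{x\in B_1(0,1)}\eta\langle\hat g_t,x\rangle+\mathcal B_\phi(x,x_t)$.

Output $\bar x=\frac1T\sum_tx_t$. If $\sum_iw_i>3$, skip the loop and output $0$.

**Theorem 3.** *For all $d$ and all $\epsilon\le D/2$, we have $N_2(\mathcal K,\epsilon)\le Cn+(2d)^C$.*

*Proof.* Condition on the event in Lemma 5 and let $T\ge\max\{d^{16},(48d)^2\}$. The estimator $\hat g_t$ is unbiased. The standard MD inequality gives

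$$\eta\sum_t\langle\hat g_t,x_t-u\rangle\le\phi(u)+\sum_t\big[\eta\langle\hat g_t,x_t-x_{t+1}\rangle-\mathcal B_\phi(x_{t+1},x_t)\big]$$

for all $u\in B_1(0,1)$. If $\hat g_t=2\langle z,g_t\rangle z$, the quadratic part of $\phi$ bounds the bracket by $\eta^2\|\hat g_t\|^2/(2d)$. This case contributes at most $\eta^2$ in expectation.

Suppose instead that coordinate $i$ is sampled. Write $\lambda=\lambda_{t,i}$ and $\kappa=\frac13\sqrt{w_i}\lambda^{-3/2}$. The divergence $\mathcal B_{\psi_{w_i}}(x_{t,i}+h,x_{t,i})$ is at least $\kappa h^2/2$ for $|h|\le\lambda$. By convexity, it is at least $\kappa\lambda|h|/2$ for $|h|>\lambda$. Since $\eta\le w_i/48$, we have $\eta|\hat g_{t,i}|\le\kappa\lambda/2$, so the bracket is at most $\eta^2\hat g_{t,i}^2/(2\kappa)$. Consequently,

$$\mathbb E\sum_t\langle\nabla F(x_t),x_t-u\rangle\le\frac{\phi(u)}\eta+\eta\sum_t(1+12\,\mathbb EV_t),\qquad V_t=\sum_i\sqrt{\frac{\lambda_{t,i}}{w_i}}\,(Pg_t)_i^2.\tag{3}$$

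We apply (3) twice. First, $\sqrt{\lambda_{t,i}/w_i}\le2\sqrt d$ and $\phi(\bar a)\le2+2d$, so the left-hand side is at most $Cd\sqrt T$ for $u=\bar a$. Properties b) and c), together with $\sum_i\sqrt{\lambda_{t,i}w_i}\le\sqrt{12}$, then give

$$\sum_t\mathbb EV_t\le7T+4\sqrt d\sum_t\mathbb E\|Pg(x_t;\xi_t)-Pg(\bar a;\xi_t)\|^2\le7T+Cd^7\big(d^{-7}T+d\sqrt T\big)\le CT.$$

Second, property a) gives $\phi(x^*)\le7$. Taking $u=x^*$ in (3) yields $\mathbb EF(\bar x)-F(x^*)\le C/\sqrt T$. Lemma 1 completes the proof. □

## 6. Conclusion

We have determined the dimensionality dependence of stochastic zeroth-order convex optimisation over cross-polytopes for Euclidean-Lipschitz losses. It is almost logarithmic with two evaluations per sample and doubly logarithmic with any larger fixed number. At high accuracy, it disappears from the leading term.

The results have limitations. We do not know whether the additive term $n\log(R/\epsilon)$ in (1) is necessary, and it dominates when $R/\epsilon$ is polynomial in $d$. The algorithms rely on i.i.d. losses, so they give no regret bound against an adversary. Finally, the constants in the two-point decoder and the exponent in Theorem 3 are far too large for practical use.

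## References

Agarwal, A., Dekel, O., and Xiao, L. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. In *NeurIPS*, 2022.

Audibert, J.-Y. and Bubeck, S. Regret bounds and minimax policies under partial monitoring. *JMLR*, 11, 2010.

Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*, 2024.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. In *ICALP*, 2002.

Duchi, J. C., Jordan, M. I., Wainwright, M. J., and Wibisono, A. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5), 2015.

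Indyk, P., Price, E., and Woodruff, D. P. On the power of adaptivity in sparse recovery. In *FOCS*, 2011.

Janz, D., El Mhamdi, E. M., and Akhavan, A. High-probability zeroth-order online convex optimisation beyond Euclidean geometry. arXiv:2509.21484, 2025.

Kamath, A. and Price, E. Adaptive sparse recovery with limited adaptivity. In *SODA*, 2019.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

Price, E. and Woodruff, D. P. Lower bounds for adaptive sparse recovery. In *SODA*, 2013.

Qiu, R. and Tong, H. Gradient compressed sensing: A query-efficient gradient estimator for high-dimensional zeroth-order optimization. In *ICML*, 2024.

Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 18, 2017.

Shao, W. Improved dimensionality dependence for zeroth-order optimisation over cross-polytopes. In *ICML*, 2024.

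Wang, Y., Du, S., Balakrishnan, S., and Singh, A. Stochastic zeroth-order optimization in high dimensions. In *AISTATS*, 2018.

## A. Missing Proofs

### A.1. Proof of Lemma 1

Let $\zeta,\nu$ be independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$. Shifting this law by $v$ changes it by at most $d\|v\|/2$ in total variation. The loss

$$\tilde f(x)=\tfrac13\big(f(x+\epsilon\zeta;\xi)+\operatorname{dist}(x,\mathcal K)+\langle\nu,x\rangle\big)$$

satisfies Assumption 1. If $\Pi$ is the Euclidean projection onto $\mathcal K$, then

$$0\le F(\Pi x)-\min_{\mathcal K}F\le3\big(\tilde F(x)-\min_{\mathcal K}\tilde F\big)+2\epsilon.$$

Run the given algorithm on $\tilde f$ for at most $\lceil10N\rceil$ rounds and return $\Pi\bar x$. By Markov's inequality, this fails to give a $50\epsilon$-optimal point with probability at most $0.21$.

It remains to simulate the measurements. We may take $z_1,\dots,z_m$ orthonormal, with $m\le k-1$. Evaluate $f$ at $x'=x+\epsilon\zeta$ and at each $x'+\tau z_h$, where $0<\tau\le\epsilon$. Almost surely, $f$ is differentiable at these points. By convexity,

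$$\Delta_h:=\frac{f(x'+\tau z_h)-f(x')}\tau-\langle\nabla f(x'),z_h\rangle\in\big[0,\ \langle\nabla f(x'+\tau z_h)-\nabla f(x'),z_h\rangle\big].$$

The shift bound for $\zeta$ gives $\mathbb E\Delta_h\le d\tau/\epsilon$. Using the difference quotients in place of the derivatives amounts to replacing $\nu$ by $\nu+\sum_h\Delta_hz_h$. Since $\nu$ is independent of the $\Delta_h$, this costs at most $md^2\tau/(2\epsilon)$ in total variation per round. Choosing $\tau=c\epsilon/(kd^2\lceil N\rceil)$ keeps the total below $0.04$. □

### A.2. Proof of Lemma 2

We first show that the maximum of a suitable number of samples has a predictable magnitude.

**Lemma 6.** *Let $X\ge0$ be bounded, with $\mathbb EX\ge\mu>0$ and $\mathbb EX^2=v$, and put $r=v/\mu^2$. There are a power of two $l\le36r$ and a number $\alpha\ge\mu/(216r)$ such that the maximum of $l$ independent copies of $X$ lies in $[\alpha,4\alpha]$ with probability at least $\frac18$.*

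*Proof.* Write $X=X^*(U)$ in law, with $X^*$ non-increasing and $U$ uniform on $(0,1]$. For powers of two $l$, put $\alpha_l=X^*(1/l)\le\sqrt{vl}$. Let $\gamma=\max_l\alpha_l/l^2>0$ and $\lambda=(v/\gamma^2)^{1/3}$. Then

$$\mu\le\sum_l\frac{\alpha_l}l\le\sum_l\min\{\gamma l,\sqrt{v/l}\}\le6\sqrt{v/\lambda},$$

so $\lambda\le36r$. Choose $l$ attaining $\gamma$, and set $\alpha=\alpha_l$. From $\gamma l^2\le\sqrt{vl}$ we get $l\le\lambda$. Also, $\alpha\ge\gamma=\sqrt v\lambda^{-3/2}\ge\mu/(216r)$ and $\alpha_{2l}\le4\alpha$. Finally, the minimum of $l$ uniform variables lies in $[\frac1{2l},\frac1l]$ with probability $(1-\frac1{2l})^l-(1-\frac1l)^l\ge\frac12-\frac1e>\frac18$. □

*Proof of Lemma 2.* Put $v_i=\mathbb Eg_i^2$ and $\mathcal H=\{i:|\mu_i|\ge\theta/2\}$. For $i\in\mathcal H$, put $r_i=v_i/\mu_i^2\ge1$. Since $\sum_iv_i\le1$, we have $|\mathcal H|\le\sum_{\mathcal H}r_i\le4\theta^{-2}$. As the $b_j$ grow geometrically, $\Psi\le C(\Lambda_k(d\theta^2)+b_1)$.

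**Selection.** Let $G=\mathbb Egg^\top$. The difference $\mathbb E_g\|Z\|^2-\operatorname{tr}G$ is the sum of $\bar\sigma_i\bar\sigma_{i'}G_{ii'}$ over pairs $i\ne i'$ sharing a bucket. Its second moment is at most $2\|G\|_F^2/H\le2/H$. Thus $\mathbb E_g\|Z\|^2\le2$ except with probability $2/H$. On this event, $\varsigma_h\langle\varsigma,Z\rangle$ has mean $\mathbb E_gZ_h$ and variance at most $2$. Each median of means is then accurate to $\theta/8$ except with probability $2^{-2b_1}$.

For a fixed $i$, the other coordinates contribute to the mean of its bucket a term with second moment at most $1/H$. Hence, if $|\mu_i|\ge\theta$, its bucket is selected except with probability $C2^{-b_1}$.

Let $\rho_h$ be $\mathbb E_gZ_h$ with the term of largest $|\mu_i|$ removed. Averaging over the signs bounds $\mathbb E\rho_h^4$ by $3\sum\mu_i^2\mu_{i'}^2$, the sum running over ordered pairs $i\ne i'$ in bucket $h$. Thus $\sum_h\mathbb E\rho_h^4\le3/H$. A selected bucket disjoint from $\mathcal H$ has $|\rho_h|\ge\theta/8$ or an inaccurate estimate. By Markov's inequality and the cap in step 3, the expected number of such buckets that are searched is at most $C2^{-b_1}\theta^{-2}$. Likewise, step 3 aborts with probability at most $C2^{-b_1}$. For large $C_0$, we have $C2^{-b_1}\le\delta$.

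**Decoding.** Fix $i\in\mathcal H$ with $r_i\le1/\delta$. Let $S_j$ consist of the coordinates that share the bucket and the first $j-1$ labels of $i$. Each other coordinate belongs to $S_j$ with probability at most $\theta^22^{-b_j}$. Except with probability $2^{-b_1}+\sum_j2^{-b_j/4}$, we therefore have $S_{j^*}=\{i\}$ and

$$\sum_{i'\in S_j\setminus\{i\}}v_{i'}\le\theta^22^{-3b_j/4}\quad\text{for all }j.$$

Assume this, and consider stage $j$ run on $S_j$. For $k=3$, call a sample *clean* if $|y-\sigma_ig_i|\le\omega$ and $|y'-c(i)y|\le\omega$. For $k=2$, call it clean if the contribution of $S_j\setminus\{i\}$ to the measurement has modulus at most $\omega$. Each of these error terms is a randomly signed sum with coefficients bounded by $2^{q_j}$, so its second moment is at most $\theta^22^{-b_j/2}$. A sample is thus unclean with probability at most $C\delta^{-2}2^{-b_j/2}$.

For $k=3$, let $\tau_j$ count the samples until $|g_i|\ge|\mu_i|/2$. The Paley-Zygmund inequality gives $\mathbb E\tau_j\le4r_i$. If these samples are clean, the stage stops by time $\tau_j$, and it returns $c(i)$ because $8\omega/\theta<\frac12$.

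For $k=2$, apply Lemma 6 to $|g_i|$ and $|\mu_i|$, obtaining $l\le36r_i$ and $\alpha\ge2\omega$. In a trial, let $G_t$ be the largest $|g_i|$ in the $t$-th group of samples. If the samples are clean, then for every label $c$,

$$\big|2^{-\chi_t(c)}Y_t-2^{\chi_t(c(i))-\chi_t(c)}G_t\big|\le\omega/2.\tag{4}$$

Call a trial *good* if it has length $l$ and at least $J/16$ of the $G_t$ lie in $[\alpha,4\alpha]$. By (4), a good trial with clean samples accepts $c(i)$, with $a=3\alpha/4$. By Hoeffding's inequality, a trial of length $l$ is good with probability at least $\frac34$. Let $\tau_j$ count the samples up to the end of the first good trial. The doubling schedule gives $\mathbb E\tau_j\le8lJ\le Cr_iJ_j$.

Suppose that a trial with clean samples accepts $c\ne c(i)$. By (4), at least $J/16$ of the numbers $2^{\chi_t(c(i))-\chi_t(c)}G_t$ are positive and within a factor $17$ of each other. The exponents $\chi_t(c)$ are independent of each other, of the $G_t$ and of the $\chi_t(c(i))$. Once one of the relevant exponents is fixed, each of the others has at most $9$ admissible values. A union bound over labels and index sets bounds the probability of this event by

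$$2^q\,2^J\,(9/q)^{J/16-1}\le2^{-q}$$

whenever $q$ exceeds an absolute constant. A large $C_0$ ensures this.

In both cases, $\tau_j$ is a stopping time. By Wald's identity, the probability of an unclean sample or a false acceptance within the first $\tau_j$ samples is at most $C\delta^{-3}J_j2^{-b_j/2}+C\delta^{-1}2^{-q_j}$. Summed over $j$, all the exceptional probabilities in this part are at most $\delta$ for large $C_0$. Outside these events, the search without its sample cap would find $i$ within $\sum_j\tau_j$ samples, and $\mathbb E\sum_j\tau_j\le Cr_i\Psi$.

**Combining the bounds.** With the cap $\Psi/\delta$, the bucket of $i$ costs at most $Cr_i\Psi$ samples in expectation. If $|\mu_i|\ge\theta$, Markov's inequality also gives $\Pr(i\notin A)\le C\delta r_i$. Both statements hold trivially when $r_i>1/\delta$. Hence

$$\mathbb E\sum_{i\notin A,\ |\mu_i|\ge\theta}\mu_i^2\le C\delta\sum_iv_i\le C\delta.$$

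The expected number of samples is at most $C\theta^{-2}b_1+C\Psi\sum_{\mathcal H}r_i+\delta\theta^{-2}\Psi/\delta$, which has the claimed order. □

### A.3. Proof of Lemma 3

An admissible $v$ is the mean of the distribution $p$ that puts mass $|v_j|$ on $\operatorname{sgn}(v_j)e_j$ and the rest on $0$. Jensen's inequality gives $\mathrm{KL}(p\|\pi)\le\log\sum_ap(a)^2/\pi(a)\le\Gamma$. The standard bound for exponential weights therefore yields, for all such $v$ simultaneously,

$$\sum_t\langle\hat\ell_t,v_t-v\rangle\le\frac\Gamma\eta+\frac\eta2\sum_t\|\hat\ell_t\|_\infty^2.$$

Following Nemirovski et al. (2009), let $v_t'$ be the iterates of the same rule on the losses $\ell_t-\hat\ell_t$. They satisfy the corresponding inequality. The two left-hand sides add up to $\sum_t\langle\ell_t,v_t-v\rangle-\sum_t\langle\ell_t-\hat\ell_t,v_t-v_t'\rangle$. The last sum has mean zero and does not involve $v$. Since $\mathbb E\|\ell_t-\hat\ell_t\|_\infty^2\le4$, we obtain the bound $2\Gamma/\eta+5\eta T/2\le5\sqrt{\Gamma T}$. □

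### A.4. Proof of Lemma 4

We annotate the transcript and compare it with a reference process in which finding hidden indices is unlikely. The algorithm does not see the annotations. For part a), set $K=\infty$. In round $t$, three items are recorded before $y_t$.

**Tests.** Every index $i$ for which $\sum_{t'\le t}\|a_{t',i}\|^2$ has just exceeded $e^K$ is tested, i.e. we record whether it is hidden. The record then determines $\Sigma_t^K$. After the last round, the untested members of $\mathcal L$ are tested too. There are at most $N=mQTe^{-K}+64s$ tests.

**Covariance.** We record integers describing a matrix $A_t$ with $\Sigma_t\preceq A_t\preceq2\Sigma_t$. In part a), $\Sigma_t\in[1,1+Q]$, and we record the exponent of $A_t=2^{\lceil\log_2\Sigma_t\rceil}$. In part b), the matrix $W=(\Sigma_t^K)^{-1/2}\Sigma_t(\Sigma_t^K)^{-1/2}\succeq\mathrm{Id}$ has operator norm at most $e^{\kappa_t^K}$. Round its entries to the nearest multiples of $1/m$ to get $\tilde W$, which is within $\frac12$ of $W$ in operator norm. Record $m\tilde W$ and set $A_t=(\Sigma_t^K)^{1/2}(\tilde W+\frac12\mathrm{Id})(\Sigma_t^K)^{1/2}$.

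**Mean.** We predict each coordinate $h$ of $A_t^{-1/2}\sum_ba_{t,I_b}$ by the Prod rule of Cesa-Bianchi et al. (2007). Let $\varphi_{t,i}$ be coordinate $h$ of $A_t^{-1/2}a_{t,i}$, clipped to $[-1,1]$. Since $\Sigma_t\preceq A_t$, hidden indices are never clipped, and $\sum_b\varphi_{t,I_b}^2\le1$. Maintain a distribution $\pi_b$ on each block, initially uniform, and put

$$p_{t,h}=\sum_b\mathbb E_{i\sim\pi_b}\varphi_{t,i},\qquad\Delta_{t,h}=\sum_b\varphi_{t,I_b}-p_{t,h}.$$

Record $\lfloor\Delta_{t,h}\rfloor$. Multiply $\pi_b(i)$ by $1+\varphi_{t,i}/2$ if this integer is non-negative and by $1-\varphi_{t,i}/2$ otherwise, and renormalise. As $x-x^2\le\log(1+x)\le x$ for $|x|\le\frac12$, the quantity $\sum_b\log\pi_b(I_b)$ increases by at least $|\Delta_{t,h}|/2-1/4$. It starts at $-s\log Q$ and is never positive, so

$$\sum_t|\Delta_{t,h}|\le2s\log Q+T/2.\tag{5}$$

**The reference process.** Let $\mathbb P$ be the joint law of $I$ and the annotated transcript. Under $\mathbb P'$, the hidden indices have the same law and the tests are answered truthfully. Each recorded integer $j$, however, is drawn independently with probability proportional to $(1+|j|)^{-2}$, and

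$$y_t\sim\mathcal N\big(A_t^{1/2}(p_t+\lfloor\Delta_t\rfloor),\,A_t\big),$$

where $\lfloor\Delta_t\rfloor$ stands for the recorded integers. If the integers do not describe a positive definite matrix, we use $A_t=\mathrm{Id}$.

We bound $\mathrm{KL}(\mathbb P\|\mathbb P')$ by the chain rule.

- A recorded integer $j$ costs at most $1+2\log(1+|j|)$.
- By (5), $T\ge s$ and Jensen's inequality, all mean records cost at most $CmT\log\log Q$.
- Under $\mathbb P$, the vector $A_t^{-1/2}y_t$ has density at most $2\pi^{-m/2}$ and mean squared distance at most $3m$ from $p_t+\lfloor\Delta_t\rfloor$. Thus each $y_t$ costs at most $3m$.

Adding the covariance records, we obtain

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\begin{cases}CT\log\log Q&\text{in a)},\\ C_k\big(T\log\log Q+\mathbb E\sum_t\kappa_t^K\big)&\text{in b)}.\end{cases}\tag{6}$$

Let $\mathcal S$ be the event that at least $s'=\lceil s/64\rceil$ tests are positive. Then $\mathbb P(\mathcal S)\ge\frac23$. Under $\mathbb P'$, the transcript is a function of the test answers and of randomness independent of $I$. Fix that randomness. The positions of the first $s'$ positive answers then determine $s'$ distinct indices, and these are all hidden with probability at most $Q^{-s'}$. Hence $\mathbb P'(\mathcal S)\le\binom{\lfloor N\rfloor}{s'}Q^{-s'}\le(64eN/(sQ))^{s'}$. The data processing inequality gives

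$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\frac23s'\log\frac{sQ}{64eN}-\log2.\tag{7}$$

In part a), $N=64s$, so the right-hand side of (7) is at least $cs\log Q$. With (6), this proves a).

In part b), $N\le(m\log\log Q+64)sQe^{-K}$, so the right-hand side of (7) is at least $csK$ for large $Q_0$. The term $C_kT\log\log Q\le C_ks(\log\log Q)^2$ in (6) is at most half of this, since $K\ge\sqrt{\log Q}$. This proves b). □

### A.5. Proof of Lemma 5

Put $\beta=d^{-7}$. For $\|z\|\le1$, let $\mathrm{Solve}(z)$ minimise $F-\beta\langle z,\cdot\rangle$ over $B_1(0,1)$ to accuracy $\beta/d$. We use Lemma 3 with one slot per coordinate and the estimator of Algorithm 2, after halving the losses. By Markov's inequality, $(2d)^C$ rounds make the failure probability as small as any fixed inverse power of $2d$. We will make $\mathcal O(d^3)$ calls, so all of them succeed with probability at least $0.995$. Every output $a$ then satisfies $F(a)\le F(x^*)+3\beta$.

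Start with $a_0=\mathrm{Solve}(0)$. Given $a_0,\dots,a_J$, take an orthonormal eigenbasis of $G=\sum_j(a_j-a_0)(a_j-a_0)^\top$. For each basis vector with eigenvalue below $d^{-2}$, let $z$ run over this vector and its negative, and compute $a=\mathrm{Solve}(z)$. If $\langle z,a-a_0\rangle\ge2/d$, append $a$ to the list and repeat. Each addition multiplies $\det(\mathrm{Id}+d^2G)$ by at least $3$. Thus $3^J\le(1+4Jd^2)^d$, and the process stops with $J\le Cd^2$.

Let $P$ project onto the eigenvectors with eigenvalue at least $d^{-2}$, and let $\bar a$ be the average of $a_0,\dots,a_J$.

For each $z$ in the last pass, the guarantee of $\mathrm{Solve}$ and $F(a)\ge F(x^*)$ give $\langle z,x^*\rangle\le\langle z,a\rangle+1/d\le\langle z,a_0\rangle+3/d$. This proves a).

Next, estimate each $\mathbb E\langle Pe_i,g(\bar a;\xi)\rangle^2$ to accuracy $1/(2d)$, and define $w_i$ by adding $3/(2d)$ to the estimate. By Hoeffding's inequality, polynomially many rounds suffice with probability at least $0.995$. This proves b).

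Finally, suppress $\xi$ and define $X_j(x)=f(a_j)-f(x)-\langle g(x),a_j-x\rangle\ge0$. For $x\in B_1(0,1)$,

$$\sum_{j=0}^J\mathbb EX_j(x)\le(J+1)\big(3\beta+\langle\nabla F(x),x-\bar a\rangle\big).$$

Moreover,

$$\langle g(x)-g(\bar a),a_j-a_0\rangle=X_0(x)-X_j(x)-X_0(\bar a)+X_j(\bar a).$$

The left-hand side has modulus at most $4$, so its square is at most $4\sum_{j'}(X_{j'}(x)+X_{j'}(\bar a))$. Since $P\preceq d^2G$, we conclude

$$\mathbb E\|Pg(x)-Pg(\bar a)\|^2\le4d^2J(J+1)\big(6\beta+\langle\nabla F(x),x-\bar a\rangle\big),$$

which is c). □
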